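# The Worst-Case Size of a Flow Complex Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the Hasse diagram of a flow complex can be. Giesen, Kühne and Laue proposed this diagram as a sketch of the support of a probability measure. For $n$ points in $\mathbb R^3$ or $\mathbb R^4$ we prove that its maximum number of edges is $\Theta(n^4)$, the square of the maximum size of a Delaunay triangulation. We also construct a probability measure with atoms, whose support is a ball in $\mathbb R^3$, for which the sketch of $n$ independent samples has $\Omega(n^4/\log^{12}n)$ edges at every fixed scale, with probability tending to one. The main tool is a pair of points that folds the flow onto itself. It also shows that a single two-dimensional cell of a flow complex in $\mathbb R^3$ can need exponentially many flat pieces.

## 1 Introduction

Our aim is to determine how much space a flow complex can take up. Giesen, Kühne and Laue [8] sketch the support of a probability measure by the $\alpha$-flow complex of a sample, which they store as a Hasse diagram. They prove that the complex recovers the homotopy type of a compact support of positive reach, if $\alpha$ is below the reach and the sample is large. One attraction of this complex is that it has fewer cells than the $\alpha$-complex, a subcomplex of the Delaunay triangulation.

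The cells are only the vertices of the Hasse diagram, however, and its edges have to be stored as well. For $n$ points in $\mathbb R^3$ there are $O(n^2)$ cells and hence $O(n^4)$ edges. We show that this trivial bound is tight, even for generic points. The sketch can therefore be asymptotically larger than any Delaunay triangulation in each of the dimensions three to six, which are those of the experiments in [8]. Up to logarithmic factors, the lower bound persists for samples from one fixed measure. This measure has atoms and satisfies the hypotheses of [8].

Storing the cells geometrically can be far worse. We give $2t+3$ points in $\mathbb R^3$ for which one two-dimensional cell cannot be covered by fewer than $2^t$ planes.

The construction for the Hasse diagram has three parts. The first has $k^2$ critical points of index one, each of which sends a narrow fan of flow lines into a common Voronoi face. The second folds this face $O(\log k)$ times, until all the fans overlap. The third distributes the overlap to $k^2$ critical points of index two. Altogether $6k+O(\log k)$ points are used.

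**Related work.** The flow complex is due to Giesen and John [6]. The recursive description of its two-dimensional cells that we use in Lemma 2 comes from their work, see also Cazals, Parameswaran and Pion [3]. Giesen and Kühne [7] give an algorithm for the Hasse diagram.

The best earlier lower bound that we know follows from Edelsbrunner and Pach [4]. Their point sets have $\Theta(n^{\lceil d/2\rceil})$ critical points in $\mathbb R^d$, which gives diagrams of quadratic size for $d=3,4$. Two small clusters facing each other, as in our Section 4, appear in their construction and in that of Erickson [5]. The Wrap complex, a discrete relative of the flow complex, is a subcomplex of the Delaunay triangulation [1] and so has size $O(n^2)$ in these dimensions.

Our fold realizes the tent map of one-dimensional dynamics. Its effect resembles the exponential lower bound of Hass, Snoeyink and Thurston [9] for spanning disks of unknotted polygons.

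## 2 Flow Complex

We use the definitions of [8]. Let $X\subset\mathbb R^d$ be finite and let $d_X$ be the distance function to $X$.

**Flow.** Let $N(x)$ be the set of nearest neighbors of $x$ in $X$. The *driver* $c(x)$ is the center of the smallest ball enclosing $N(x)$. The point $x$ is *critical* if $x=c(x)$, and then its index is the affine dimension of $N(x)$. Every other point moves with velocity $(x-c(x))/d_X(x)$. A flow line consists of finitely many straight pieces, and $N$ is constant in the interior of each piece [6].

**Hasse diagram.** The stable manifold $S(s)$ of a critical point $s$ consists of the points that flow into $s$. The unstable manifold $U(z)$ is the intersection of the forward orbits of all neighborhoods of $z$. For distinct critical points we write $z\prec s$ if $U(z)\cap S(s)\ne\emptyset$. Directly from the definition,

$$z\prec s\quad\Longrightarrow\quad z\in\overline{S(s)}.\tag{1}$$

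The Hasse diagram $H(X)$ has an edge for every relation $z\prec s$ that cannot be refined to a longer chain. The *$\alpha$-flow complex* is its restriction to the critical points with $d_X\le\alpha$.

From now on $d=3$ unless stated otherwise. A *Gabriel point* is a critical point with exactly two nearest neighbors. A *saddle* is a critical point whose nearest neighbors form an acute triangle. Their indices are one and two, respectively.

**Routes.** For a pair $e\subset X$ let $m(e)$ be its midpoint and let $F(e)=\{x:N(x)=e\}$. A *leg* is an open segment or ray in some $F(e)$ that points radially away from $m(e)$. A *route* is a polygonal path of finitely many legs, where consecutive legs belong to different pairs. We require that every *joint* between two legs has exactly three nearest neighbors and is not the midpoint of the next pair.

We will often use that $\|x-g\|^2-\|x-a\|^2$ is an affine function of $x$.

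**Lemma 1.** *The flow follows every route. If a route starts at a Gabriel point $m$ and ends at a saddle $s$, then $m\prec s$. Such a route persists under small perturbations of $X$.*

*Proof.* On a leg in $F(e)$ the driver is $m(e)$. Let $x$ be a joint with $N(x)=\{a,b,g\}$ whose outgoing leg belongs to $e=\{a,b\}$. The function $\|\cdot-g\|^2-\|\cdot-a\|^2$ vanishes at $x$ and is positive on this leg, so it is negative at $m(e)$. Hence $g$ lies inside the ball with diameter $e$, and $c(x)=m(e)$. Thus the flow follows the route. Points arbitrarily close to $m$ reach $s$, so $s\in U(m)$.

After a perturbation, trace the route backwards from the new circumcenter of $N(s)$. Each joint is the intersection of a line with a bisector plane. The intersection is transversal, because the affine function above is not constant on the leg. So the joints move continuously. All other conditions are strict inequalities at the endpoints of the legs. □

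We call $X$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Generic sets are dense. They contain no right triangle and no four coplanar points.

**Lemma 2.** *Let $X$ be generic and let $s$ be a saddle. Then $\overline{S(s)}$ is a finite union of triangles. Its only critical points are $s$, Gabriel points and points of $X$. Consequently, every relation $m\prec s$ with a Gabriel point $m$ is an edge of $H(X)$.*

*Proof.* We grow a tree of routes backwards from $s$. Start with $x=s$ and any side $e$ of $N(s)$. The third point of $N(x)$ lies outside the ball with diameter $e$, so the segment from $x$ towards $m(e)$ enters $F(e)$. Follow it until it reaches either the Gabriel point $m(e)$ or a point $x'$ with $N(x')\supsetneq e$. In the second case the new neighbors lie in the ball with diameter $e$. They lie in its interior, as there are no right triangles, and so $x'\neq m(e)$.

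We show below that $|N(x')|=3$. Then $N(x')$ is an obtuse triangle with longest side $e$, and we continue from $x'$ with each of its two shorter sides. The pairs get shorter, so the tree is finite.

Suppose that $N(x')$ contains four points $q_0,\dots,q_3$. In homogeneous coordinates, the bisector of $a$ and $g$ is the zero set of

$$L_{ag}(y;y_0)=2(g-a)\cdot y-(\|g\|^2-\|a\|^2)\,y_0 .$$

The point $x'$ is represented by the vector $V$ of signed $3\times3$ minors of the three forms $L_{q_0q_i}$. Now follow the route from $x'$ to $s$. Let $V$ represent the start of a leg in $F(\{a,b\})$ whose end has the third neighbor $g$. Then the end is represented by

$$L_{ag}(M)\,V-L_{ag}(V)\,M,\qquad M=\big(\tfrac{a+b}2;1\big).$$

We obtain a vector that represents $s$ and whose entries are polynomials with rational coefficients in the coordinates of $X$. Since $s$ lies in the plane of $N(s)$, the determinant of this vector and the three vectors $(p;1)$, $p\in N(s)$, is zero. By genericity it is the zero polynomial.

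Evaluate this polynomial at points in the horizontal plane with no three collinear, no four cocircular and no right triangle. The initial vector $V$ is then a nonzero multiple of $(0,0,1;0)$, on which all forms $L_{ag}$ vanish. Each step multiplies it by $L_{ag}(M)=(g-a)\cdot(b-g)\ne0$. So the determinant is nonzero, a contradiction.

Next consider a straight piece of a flow line that arrives at a point $x$ of the tree. Let $Q\subseteq N(x)$ be the neighbor set on this piece.

- If $|Q|=3$, then the piece lies on the line equidistant from $Q$. This is impossible: at a joint the driver is off this line, and at $s$ the flow on this line moves away from $s$.
- If $|Q|=2$, then the piece lies between $m(Q)$ and $x$. So $Q$ is not the longest side of an obtuse triangle $N(x)$, and the piece belongs to a leg of the tree.
- If $Q=\{a\}$, then the piece and the whole flow line before it lie on the open segment from $a$ to $x$, where $a$ is the only nearest neighbor.

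Hence $\overline{S(s)}$ is the union of the triangles spanned by a leg of the tree and one point of its pair. These triangles contain only the critical points listed.

Likewise, the stable manifold of a Gabriel point is the open segment between its neighbors, and $S(a)=\{a\}$ for $a\in X$. By (1), only points of $X$ precede a Gabriel point, and nothing precedes a point of $X$. So $m\prec s$ cannot be refined. □

## 3 Folding the Flow

The parts of our construction are joined along unbounded Voronoi faces. Let $\lambda\le1/10$ be a positive absolute constant, to be fixed in the proof of Lemma 3.

**Ports.** A *port* $(e,J)$ of a finite set $Y$ consists of a pair $e=\{u,u'\}\subseteq Y$ and a closed arc $J$ of unit vectors orthogonal to $u-u'$. The arc has length $0<|J|\le\lambda$ and midpoint $\theta_J$. We require that, for every unit vector $w$ within angle $1/10$ of $\theta_J$, the maximum of $w\cdot y$ over $y\in Y$ is attained only in $e$.

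Expanding squared distances gives two consequences, the first by compactness.

**(P1)** If $x-m(e)$ is within angle $1/10$ of $\theta_J$ and is sufficiently long, then the points of $Y$ nearest to $x$ lie in $e$. The required length scales with $Y$.

**(P2)** If $e\subseteq N(x)$ and the direction of $x-m(e)\neq0$ is in $J$, then the open ray from $x$ in this direction lies in $F(e)$.

**Exit routes.** An *exit route* starts at a Gabriel point and ends with a ray in $F(e)$ whose direction is in $J$. A family of exit routes is *bounded* if all its joints lie in a bounded set. A Gabriel point *feeds* a set $I\subseteq J$ if the directions of a bounded family of exit routes from this point cover $I$.

**Lemma 3.** *Let $(e,J)$ be a port of $Y$, with a bounded family of exit routes. One can add two points $p_\pm$ to $Y$ and find a port $(\{p_+,p_-\},J')$ and a map $T:J\to J'$ with the following properties.*

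1. *$T$ maps each half of $J$ bijectively onto $J'$, with $1/4\le|T'|\le1/3$ with respect to arc length.*
2. *Every given exit route with direction $\theta\ne\theta_J$, cut off on its last leg, extends to an exit route of the new set with direction $T(\theta)$. The new family is bounded.*

*Proof.* Choose coordinates with $u=(0,0,h)$, $u'=(0,0,-h)$ and $\theta_J=(1,0,0)$. By scaling $Y$ about the origin we can make $h>0$ as small as we like. Then $Y$ and all given joints lie within $O(h)$ of the origin. Put

$$p_\pm=(1,\pm2,1),\qquad K=3-h^2/2 .$$

Consider the direction $\theta\in J$ of $(1,\tau,0)$ with $\tau\geq0$. The ray from the origin in this direction becomes equidistant from $u$, $u'$ and $p_+$ at

$$x_1=\frac{K}{1+2\tau}\,(1,\tau,0).$$

The ray from $(p_++u')/2$ through $x_1$ then meets the bisector of $p_+$ and $p_-$ at

$$x_2=\frac{K}{2(1+2\tau-K\tau)}\,\big(2-\tau,\;0,\;-\tau(1-h)\big).$$

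Let $T(\theta)$ be the direction from the midpoint $(1,0,1)$ of $p_\pm$ to $x_2$. For negative $\tau$, reflect the second coordinate. This exchanges $p_+$ and $p_-$ and fixes $x_2$, so both halves of $J$ have the same image $J'$.

The formulas are smooth near $(\tau,h)=(0,0)$ and do not otherwise depend on $Y$. For $h=0$, the direction $T(\theta)$ is that of $(4-\tau,0,-2-\tau)$, and

$$\frac{d}{d\tau}\arctan\frac{2+\tau}{4-\tau}\,\Big|_{\tau=0}=\frac3{10}.$$

We can therefore fix $\lambda$ so that the following hold for all small $h$:

- the first property of the lemma is true;
- $J'$ is within angle $1/20$ of $(4,0,-2)$;
- $x_1$ and $x_2$ are within angle $1/10$ of $\theta_J$ and have first coordinate at least one.

The angle between $(4,0,-2)$ and $(1,0,1)$ is less than $1.25$. So every unit vector $w$ within angle $1/10$ of $\theta_{J'}$ satisfies

$$\max_\pm w\cdot p_\pm\ge w\cdot(1,0,1)\geq\sqrt2\cos 1.4>1/5 .$$

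Since $w\cdot y=O(h)$ on $Y$, we have a port.

It remains to check the routes, say for $\tau>0$. For small $h$ the new points do not affect the bounded legs. They do not affect the last leg before $x_1$ either, because at $x=\rho(1,\tau,0)$ we have $\|x-p_\pm\|^2-\|x-u\|^2=2K-2\rho(1\pm2\tau)$.

By (P1), only $u,u',p_+,p_-$ can be nearest neighbors on the segment $[x_1,x_2]$. The second coordinate is positive there except at $x_2$, and the third is negative except at $x_1$. Hence $N(x_1)=\{u,u',p_+\}$, the open segment lies in $F(\{u',p_+\})$, and $N(x_2)=\{u',p_+,p_-\}$. By (P2) the route continues from $x_2$ as a ray with direction $T(\theta)$. The new joints are bounded. □

**Laps.** Apply the lemma $t$ times and call the last arc $J_t$. The composition of the $t$ maps divides $J$ into $2^t$ arcs, its *laps*, each of which is mapped bijectively onto $J_t$. A given exit route whose direction is interior to a lap extends through all the folds. We have $|J_t|\le6^{-t}|J|$, and the derivative of the composition is at least $4^{-t}$ in absolute value. Therefore

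$$\text{every lap has length at most }(2/3)^t|J|.\tag{2}$$

Folding alone already produces complicated cells.

**Theorem 4.** *For every $t\geq0$ there is a generic set of $2t+3$ points in $\mathbb R^3$ with a saddle whose stable manifold cannot be covered by fewer than $2^t$ planes. For every generic set of $n$ points in $\mathbb R^3$, the closure of the stable manifold of a saddle is a union of $2^{O(n\log n)}$ triangles.*

*Proof.* Start with $Y=\{u,u'\}$ and any arc $J$ of length $\lambda$. The rays from the midpoint are exit routes. Fold $t$ times, call the resulting port $(e,J_t)$, and choose $\theta$ in the interior of $J_t$. There are $2^t$ exit routes with direction $\theta$, one for each lap.

Add the point $g=m(e)+R\theta$ with $R$ large. The triangle $e\cup\{g\}$ is acute, and its circumcenter $s$ lies on the common last ray, beyond all joints. The point $g$ does not affect the routes before $s$, so $s$ is a saddle that all of them reach. Their first legs span, together with $u$, triangles in $\overline{S(s)}$ that lie in $2^t$ different planes. By Lemma 1 this survives a small generic perturbation.

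For the upper bound we count the legs of the tree in Lemma 2. The tree has depth at most $n^2$. The shortest side of an obtuse triangle has less than half the squared length of the longest side.

The pairs of $n$ points in $\mathbb R^3$ can be divided into $O(n)$ classes such that lengths within a class differ by a factor of at most two, by the well-separated pair decomposition [2]. So a path in the tree chooses the shortest side only $O(n)$ times. A leg is determined by the initial side of $N(s)$, its depth, and the positions of these choices. This leaves $n^{O(n)}$ possibilities. □

## 4 Planar Model

The other two parts of the construction each consist of two small clusters facing each other. The flow between such clusters has a planar limit, which we now describe.

**Sites and cells.** Let $A$ and $B$ be finite sets of *sites* in $\mathbb R^2$. Every site $p$ carries an affine function $\ell_p$ with gradient $p$. A site is *maximal* at $\xi$ if its function is largest there among those of its own set. The *cell* of $(a,b)\in A\times B$ consists of the points where exactly $a$ and $b$ are maximal, and its *driver* is $a+b$. At a *triple point* exactly three sites are maximal.

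**Planar routes.** A *planar route* is a bounded polygonal path whose open pieces lie in cells and point away from the drivers of these cells. Its joints are triple points different from the next driver. A *source* is a driver that lies in its own cell. A *planar saddle* is a triple point with maximal sites $a\in A$ and $b,b'\in B$ that lies strictly between $a+b$ and $a+b'$.

**Lift.** For $\varepsilon>0$ we lift the sites to $\mathbb R^3$ by

$$\hat a=\big(2\varepsilon a,\,-1+2\varepsilon^2\ell_a(a)\big),\qquad \hat b=\big(2\varepsilon b,\,1-2\varepsilon^2\ell_b(b)\big).$$

We write points of $\mathbb R^3$ as $z=(\varepsilon\xi,\varepsilon^2\zeta)$.

**Lemma 5.** *For sufficiently small $\varepsilon$, sources lift to Gabriel points and planar saddles lift to saddles. A planar route from a source to a triple point, or from a triple point to a planar saddle, lifts to a route. In all cases the nearest neighbors are the lifts of the maximal sites. As $\varepsilon\to0$, the vertices converge in the coordinates $(\xi,\zeta)$ to points above the planar vertices. The lift is continuous and the convergence is uniform on compact families of planar routes with the same sequence of maximal sites.*

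*Proof.* A direct expansion gives

$$\frac{\|z-\hat p\|^2-\|z\|^2-1}{4\varepsilon^2}=-\ell_p(\xi)\pm\frac\zeta2+O(\varepsilon^2),$$

with the plus sign for $p\in A$. The error is an affine function of $(\xi,\zeta)$ with coefficients $O(\varepsilon^2)$. So the affine conditions that define $F(\{\hat a,\hat b\})$ converge to those that define the graph of $\zeta=\ell_a-\ell_b$ over the cell of $(a,b)$. The midpoint of $\hat a$ and $\hat b$ has the coordinates $(a+b,\ell_a(a)-\ell_b(b))$. It is the point above $a+b$ in the plane of this graph. This proves the claim for sources.

Now take a planar saddle. The function $\ell_{b'}-\ell_b$ is negative at $a+b$ and positive at $a+b'$. Hence the triangle $\hat a\hat b\hat b'$ has acute angles at $\hat b'$ and $\hat b$, while its angle at $\hat a$ tends to zero.

In the coordinates $(\xi,\zeta)$, the plane of this triangle tends to the vertical plane above the line through $a+b$ and $a+b'$. The line equidistant from its vertices tends to a line above $\{\ell_b=\ell_{b'}\}$, which is transversal to that plane. So the circumcenter converges to a point above the planar saddle, and all other lifted sites are strictly farther from it.

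Finally, trace a route forwards from its source, keeping the $\xi$-direction of the first leg, or backwards from its saddle. As in Lemma 1, every vertex of the limit route is a transversal intersection of a line with a plane, and all remaining conditions are strict inequalities at the vertices. The construction is thus continuous in $\varepsilon$ at $0$, jointly with the planar route. □

## 5 Collecting and Distributing the Flow

In this section $k$ is sufficiently large, $\Lambda=k^3$, and the indices $i,j$ range over $1,\dots,k$. We write $\xi=(x,y)$. First we collect flow lines from many Gabriel points in one port.

**Lemma 6.** *There is a set of $3k+1$ points with a port $(e,J)$ and $k^2$ Gabriel points, each of which feeds an arc of length at least $|J|/(1000k^2)$.*

*Proof.* Put $\kappa=1/(100\Lambda)$ and $\delta=\kappa/k$. The set $A$ consists of the sites $a_i=(i\delta,0)$ with $\ell_{a_i}=i\delta x-(i\delta)^2/2$. Thus $a_i$ is maximal in the strip $|x-i\delta|\le\delta/2$, where the first and last strips extend outwards to infinity.

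The set $B$ consists of $b_j=(0,2j)$, $g_j=(-\kappa,2j+1)$ and $r=(\Lambda,0)$. Their functions are determined by $\ell_{b_1}=2y$ and

$$\begin{aligned}
\ell_{g_j}-\ell_{b_j}&=y-\kappa x-(2j+1+4\kappa^2),\\
\ell_{b_{j+1}}-\ell_{g_j}&=y+\kappa x-(2j+\tfrac32)\qquad(j<k),\\
\ell_r&=\Lambda(x-2\Lambda).
\end{aligned}$$

We work in $[0,3\Lambda]\times[0,3k]$. There $\kappa x\le0.03$, and all $\ell_{b_j}$ and $\ell_{g_j}$ are $O(k^2)$. So $r$ becomes maximal at $x=2\Lambda+O(1/k)$. To the left of this, $b_1,g_1,b_2,\dots$ are maximal in consecutive bands. With $v=y-2j-1$, the band of $g_j$ contains the points with

$$4\kappa^2+\kappa x<v<\tfrac12-\kappa x.\tag{3}$$

The band of $b_j$ lies directly below and contains $a_i+b_j=(i\delta,2j)$. These $k^2$ points are therefore sources.

Fix $i,j$ and let $|x_0-i\delta|\le\delta/4$. Go straight from the source to the point with abscissa $x_0$ on the lower boundary of (3). From there, move away from the driver $a_l+g_j$ while in strip $l$. This path satisfies

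$$\frac{dv}{dx}=\frac v{q(x)},\qquad q(x)=x-l\delta+\kappa\ \text{ in strip }l .$$

On $[\delta/2,\kappa+\delta/2]$ we have $q=\kappa(1+O(1/k))$. In the last strip $q(x)=x$, so there the path is the line $v=\sigma x$ with

$$\sigma=(4\kappa+x_0)\exp\int_{x_0}^{\kappa}\frac{dx}{q(x)}
=(4\kappa+x_0)\,e^{1-x_0/\kappa}\,(1+O(1/k)).$$

It follows that $4\kappa\le\sigma\le12\kappa$. The exact formula also gives

$$\frac{d\log\sigma}{dx_0}=\frac1{4\kappa+x_0}-\frac1{q(x_0)}\le-\frac1{2\kappa}.$$

As $x_0$ varies, $\log\sigma$ thus changes by at least $1/(4k)$, and $\sigma$ sweeps an interval of length at least $\kappa/k$.

The path stays in (3). Indeed, its slope is at least $2\kappa$ throughout, and $v\le12\kappa\cdot3\Lambda=0.36$. So it is a planar route up to the triple point $(x_*,y_*)$ where it meets the line $\ell_r=\ell_{g_j}$. The sequence of maximal sites does not depend on $x_0$.

Seen from the driver $a_k+r$, this triple point has slope

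$$\beta=\frac{y_*}{x_*-\Lambda-\kappa}\in(0,3k^{-2}).$$

On the line $\ell_r=\ell_{g_j}$ we have $dx_*/dy_*=O(k^{-2})$. Since $\sigma=(y_*-2j-1)/x_*$, we get $d\sigma/dy_*\sim1/(2\Lambda)$ and $d\beta/dy_*\sim1/\Lambda$. So $\beta$ also sweeps an interval of length at least $\kappa/k=1/(100k^4)$.

Now lift with $\varepsilon$ small. Let $e=\{\hat a_k,\hat r\}$. Let $J$ consist of the unit vectors orthogonal to $\hat r-\hat a_k$ whose horizontal part is a positive multiple of some $(1,\beta)$ with $0\le\beta\le4k^{-2}$. The plane of $J$ tends to the horizontal plane, so $|J|\le5k^{-2}\le\lambda$.

A unit vector $w$ within angle $1/10$ of $\theta_J$ has first coordinate at least $0.9$. Hence, for $i<k$ and $p\in B\setminus\{r\}$,

$$w\cdot(\hat a_k-\hat a_i)\ge\varepsilon\delta-O(\varepsilon^2)>0,\qquad
w\cdot(\hat r-\hat p)\ge\varepsilon\Lambda-O(\varepsilon^2)>0 .$$

So $(e,J)$ is a port. By Lemma 5 and (P2), our planar routes give a bounded family of exit routes. By continuity and uniform convergence, each of the $k^2$ Gabriel points feeds an arc of length at least $1/(200k^4)$. □

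Next we distribute the flow from a port to many saddles.

**Lemma 7.** *Let $(e,J)$ be a port of $Y$, and let $G$ be a set of Gabriel points that each feed the interior of $J$. One can add $3k$ points to $Y$ so that the new set has $k^2$ saddles, each reached by a route from every point of $G$. The points of $G$ remain Gabriel points.*

*Proof.* Choose $C\ge1$ such that $Y$ and the joints of the given exit routes lie within $C$ times the length of $e$ from $m(e)$. Put $\eta=1/(10C)$ and $\delta=1/(10k)$.

The set $A$ consists of the sites $a_i=(2i\delta,0)$ with $\ell_{a_i}=2i\delta x-(i\delta)^2$. Again $a_i$ is maximal in the strip $|x-i\delta|\le\delta/2$, with the outer strips unbounded.

The set $B$ contains the zigzag of sites $b_j=(-\frac12,2j)$ and $g_j=(\frac12,2j+1)$, with $\ell_p(\xi)=p\cdot\xi-\|p\|^2/2$. Among these, the nearest site has the largest function. In addition, $B$ contains $r=(\Lambda,0)$ and $r'=(\Lambda+\eta,0)$, with

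$$\ell_r=\Lambda(x-\tfrac14),\qquad \ell_{r'}=\ell_r+\eta(x-1).$$

In $[0,1]\times[0,3k]$ the zigzag functions are $O(k^2)$. So $r$ becomes maximal at $x=\frac14+O(1/k)$, and $r'$ ties with it at $x=1$.

The point

$$\xi_{ij}=\big(i\delta,\;2j+\tfrac12-i\delta\big)=a_i+(\tfrac12+i\delta)\,b_j+(\tfrac12-i\delta)\,g_j$$

lies in the middle of strip $i$. Its distances to $b_j$ and $g_j$ are equal and less than one, while all other zigzag sites are at least $1.4$ away. So $\xi_{ij}$ is a planar saddle.

Trace a route backwards from $\xi_{ij}$ by moving towards $a_l+g_j$ while in strip $l$. These drivers have $x>\frac12$. They lie within $1/5$ of $g_j$, hence in the interior of its Voronoi region in the zigzag. By convexity the path stays in this interior. It moves to the right, enters the last strip, and meets the line $\ell_r=\ell_{g_j}$.

From there move towards $a_k+r$. The slope is $O(k^{-2})$, so $\ell_r$ grows faster than every zigzag function. The path reaches $x=1$ at a triple point with the maximal sites $a_k,r,r'$.

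By Lemma 5 we obtain $k^2$ saddles $s_{ij}$. A route leads to $s_{ij}$ from a point $z_{ij}$ with $N(z_{ij})=\{\hat a_k,\hat r,\hat r'\}$. All these routes lie within $O(\varepsilon)$ of the origin.

Now move $Y$ by a similarity so that $e=\{\hat r,\hat r'\}$, and so that $\theta_J$ is the unit vector orthogonal to $\hat r-\hat r'$ that is closest to $(0,0,-1)$. As $\varepsilon\to0$, the set $Y$ shrinks to $(0,0,1)$ and $\theta_J\to(0,0,-1)$. By (P1), the points of $Y\setminus e$ affect neither the lifted routes nor the saddles.

The direction of $z_{ij}-m(e)$ is orthogonal to $\hat r-\hat r'$ and also tends to $(0,0,-1)$. It is therefore interior to $J$ for small $\varepsilon$. So every $m\in G$ has an exit route, with respect to $Y$, whose last leg passes through $z_{ij}$.

It remains to check that the $3k$ points outside $Y$ do not disturb this route before $z_{ij}$. The length of $e$ is at most $3\varepsilon\eta$. So $Y$ and the route up to the start of its last leg lie within $0.3\varepsilon$ of $m(e)$. The other $3k$ points are at distance at least $\varepsilon$ from $m(e)$, and thus are not nearest neighbors on this part.

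For each such point $g$, the affine function $\|\cdot-g\|^2-\|\cdot-\hat r\|^2$ is positive at the start of the last leg and nonnegative at $z_{ij}$. It is therefore positive in between. The two routes join at $z_{ij}$ to form a route from $m$ to $s_{ij}$. □

## 6 Size of the Sketch

We can now assemble the three parts.

**Theorem 8.** *There are generic sets of $n$ points in $\mathbb R^3$ whose Hasse diagram has at least $(1-o(1))(n/6)^4$ edges. The same number of edges occurs in $\mathbb R^d$ for every $d\ge3$. For $d=3$ and $d=4$ the maximum number of edges is $\Theta(n^4)$.*

*Proof.* Take the set of Lemma 6 and fold it $t=O(\log k)$ times, where

$$2\,(2/3)^t\le\frac1{1000k^2}.$$

By (2), each of the $k^2$ arcs of Lemma 6 contains a whole lap. So each of the $k^2$ Gabriel points feeds the interior of $J_t$. Lemma 7 now yields $6k+2t+1$ points with a route from each of $k^2$ Gabriel points to each of $k^2$ saddles.

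Choose $k=n/6-O(\log n)$, add distant points to reach exactly $n$, and perturb to a generic set. By Lemmas 1 and 2, the Hasse diagram contains a complete bipartite graph with $k^2$ vertices on each side.

If we regard this set as a subset of $\mathbb R^d$, then all drivers lie in $\mathbb R^3$, and the flow never decreases the distance to $\mathbb R^3$. So the critical points, their stable manifolds and their incidences do not change.

For the upper bound, a critical point $x$ is determined by $N(x)$. This set spans a face of the convex hull of $X$ lifted to a paraboloid in $\mathbb R^{d+1}$. By the Upper Bound Theorem [10] this polytope has $O(n^{\lceil d/2\rceil})$ faces. For $d\le4$ there are thus $O(n^4)$ pairs of critical points. □

The lower bound carries over to the probabilistic setting of [8]. A ball has infinite reach, so the reconstruction theorem there applies to the following measure for every $\alpha>0$.

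**Corollary 9.** *There is a probability measure $\mu$ with atoms, whose support is the closed unit ball in $\mathbb R^3$, with the following property. For every fixed $\alpha>0$, the $\alpha$-flow complex of $n$ independent samples from $\mu$ has $\Omega(n^4/\log^{12}n)$ edges with probability tending to one.*

*Proof.* Choose disjoint balls $D_j=B(o_j,10\rho_j)$, $j\ge3$, inside $B(0,\frac12)$. Then $\rho_j\to0$. In $B(o_j,\rho_j)$ place a similar copy $X_j$ of the set of Theorem 8 with $2^j$ points, and give each of its points the mass $j^{-2}2^{-j}$. These masses sum to less than one. Spread the remaining mass with a positive density over the unit ball, so that $D_j$ receives at most $4^{-j}$ of it.

Given a large $n$, let $j$ be maximal with $2j^32^j\le n$. The sample misses a point of $X_j$ with probability at most $2^je^{-2j}$. It contains some other point of $D_j$ with probability at most $n4^{-j}$. Both bounds tend to zero.

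If neither event occurs, then the flow of the sample agrees with that of $X_j$ on $B(o_j,2\rho_j)$. In the shell between the radii $\rho_j$ and $2\rho_j$ it points strictly outwards, so no flow line enters from outside. The critical points of $X_j$ therefore keep their stable manifolds, and by (1) the edges of $H(X_j)$ persist. Their distance values are at most $2\rho_j$, which is less than $\alpha$ for large $n$. The number of these edges is $\Omega(16^j)=\Omega(n^4/\log^{12}n)$. □

## 7 Conclusions

The flow complex has fewer cells than the $\alpha$-complex, but in dimensions three and four its Hasse diagram can have $\Theta(n^4)$ edges. Every algorithm that lists these edges, distributed or not, needs $\Omega(n^4)$ work in the worst case. An explicit triangulation of the cells can need exponential space in $\mathbb R^3$.

For $d\ge5$ we do not know whether the upper bound $O(n^{2\lceil d/2\rceil})$ is attained. Our examples use widely separated scales, and the measure of Corollary 9 has atoms. They leave room for small sketches when the measure has a regular density, but they show that regularity of the support alone does not suffice.

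## References

[1] Ulrich Bauer and Herbert Edelsbrunner. The Morse theory of Čech and Delaunay complexes. *Transactions of the American Mathematical Society*, 369:3741–3762, 2017.

[2] Paul B. Callahan and S. Rao Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 42:67–90, 1995.

[3] Frédéric Cazals, Aditya Parameswaran, and Sylvain Pion. Robust construction of the three-dimensional flow complex. In *Symposium on Computational Geometry*, pages 182–191, 2008.

[4] Herbert Edelsbrunner and János Pach. Maximum Betti numbers of Čech complexes. In *Symposium on Computational Geometry*, 2024. arXiv:2310.14801.

[5] Jeff Erickson. Nice point sets can have nasty Delaunay triangulations. *Discrete & Computational Geometry*, 30:109–132, 2003.

[6] Joachim Giesen and Matthias John. The flow complex: a data structure for geometric modeling. In *ACM-SIAM Symposium on Discrete Algorithms*, pages 285–294, 2003.

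[7] Joachim Giesen and Lars Kühne. A parallel algorithm for computing the flow complex. In *Symposium on Computational Geometry*, 2013.

[8] Joachim Giesen, Lars Kühne, and Sören Laue. Sketching the support of a probability measure. Report of the project Computational Geometric Learning, 2013.

[9] Joel Hass, Jack Snoeyink, and William P. Thurston. The size of spanning disks for polygonal curves. *Discrete & Computational Geometry*, 29:1–17, 2003.

[10] Peter McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.
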